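\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\normalfont}

\begin{document}
\title{Sparse, Multivariate Phase Retrieval\\ from Slightly Tilted Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Phase Retrieval from Slightly Tilted Lines}
\institute{}
\maketitle

\begin{abstract}
  Sparse phase retrieval asks for the positions and coefficients of finitely
  many sources when only the modulus of the Fourier transform is measured.
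  Beinert and Rezaei have shown that, under mild assumptions, a $D$-variate
  sparse signal is determined up to inevitable ambiguities by equispaced
  samples on the $D$ axes and on $D-1$ adaptively chosen lines.
  In this paper, we give a short, self-contained proof of their theorem.
  The adaptive lines are obtained by tilting the first axis so slightly that
  the frequencies of the Fourier intensity keep their order.
  The data from different lines are then combined by sorting, and a phase
  retrieval problem has to be solved on the first axis only.
  The proof uses weaker assumptions and only $D$ of the $2D-1$ lines,
  which is the least possible number.

  \keywords{Phase retrieval \and Sparse signals \and Prony's method \and
  Adaptive sampling.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In crystallography \cite{Mil90} and in astronomical speckle imaging
\cite{Kno76}, the measurements provide the modulus of a Fourier transform but
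not its phase. In general, many unrelated signals explain the same data.
The objects of interest, however, often consist of a few similar sources such
as atoms or stars. This leads to the model
\begin{equation*}
  \mu = \sum_{n=1}^N c_n \, \nu(\cdot - T_n),
\end{equation*}
where the structure $\nu$ is given, and where the coefficients $c_n \in \BC$
and the positions $T_n \in \BR^D$ are sought. Since the positions are not tied
to a grid, one speaks of super-resolution phase retrieval \cite{BKR19}.
Beinert and Rezaei \cite[Thm~2]{BR23} prove that $2N(N-1)+2$ samples of
$\abs{\hat\mu}$ on each of $2D-1$ lines suffice for this task, provided that
the positions are collision-free in every coordinate and that the moduli
$\abs{c_n}$ are distinct. Our aim is a simpler proof of this guarantee.

\paragraph{Methodology and Relation to the Literature}

The proof in \cite{BR23}, which is the only one known to us, follows the
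adaptive sampling of Plonka and Wischerhoff \cite{PW13} and applies the
univariate phase retrieval theorem of Beinert and Plonka \cite[Thm~3.1]{BP17}
on every line. Each application brings its own reflection ambiguity. The
solutions on the axes are therefore matched through the moduli $\abs{c_n}$,
up to $2^{D-1}$ candidates are formed for every position, and further
collision-free directions that separate the outermost candidates are selected.

We avoid these steps by combining the lines at the level of the differences
$T_n - T_k$, whose set is free of ambiguities. On a line close to the first
axis, the projected differences appear in the same order as on the axis
itself. Hence the $j$th frequencies of all lines belong to the same difference
vector. Order-preserving tilts are a known device in computational topology,
where they serve to reconstruct simplicial complexes from persistence
diagrams; see Fasy et al.\ \cite{FMM19} and the related choice of directions
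in \cite{BFM19}. Computing the difference vectors first is also the approach
of Chen, Eldar, and Goldsmith \cite{CEG13}, who sample on a grid. Cuyt and Lee
\cite{CL18} recover multivariate exponential sums without a pairing step, but
they use shifted samples instead of lines through the origin.

The remaining univariate problem is a weighted turnpike problem,
cf.\ \cite{RCLV13}. Our treatment is a shortened form of the proof in
\cite{BP17} and rests, like that proof, on the classical rule of examining the
largest unexplained distance \cite{SSL90}. The difference is that we orient
the signal by $\abs{c_1} < \abs{c_N}$. Every position is then found by one
comparison before any coefficient is known, which replaces the three-point
initialization and the two-case compatibility test in \cite{BP17}.

\paragraph{Contribution}

We prove \cite[Thm~2]{BR23} in full, including the univariate case, using no
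outside result beyond the invertibility of Vandermonde matrices. The passage
from one to $D$ dimensions consists of the single inequality
\eqref{eq:order}. The adaptive directions are explicit, and neither candidate
sets nor genericity arguments occur. The proof shows moreover that $D$ lines
are enough, that collision-freeness is needed in one coordinate only, and that
only two of the moduli have to differ. As a supplement, we extend the
bivariate result on generic lines \cite[Thm~3]{BR23} to all dimensions.

\paragraph{Outline}

The uniqueness statement behind Prony's method is recalled in
\S~\ref{sec:prelim}, and the problem is set up in \S~\ref{sec:problem}.
We treat a single line in \S~\ref{sec:line} and prove the main theorem in
\S~\ref{sec:space}. A small example in \S~\ref{sec:example} and some comments
in \S~\ref{sec:conclusion} close the paper.

\section{Preliminaries}
\label{sec:prelim}

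\subsection{Fourier Transform of Measures}

For a finite, complex Borel measure $\nu$ on $\BR^D$, we write
\begin{equation*}
  \hat\nu(\omega) \coloneqq
  \int_{\BR^D} \e^{-\I\ip{\omega}{x}} \, \mathrm{d}\nu(x),
  \quad \omega \in \BR^D.
\end{equation*}
The translate $\nu(\cdot - T)$ has the transform
$\e^{-\I\ip{\omega}{T}} \, \hat\nu(\omega)$. Throughout, $\norm{\cdot}$ is the
Euclidean norm, and $e_1, \dots, e_D$ is the standard basis.

\subsection{Prony's Method}

An \emph{exponential sum} is a function
$f(s) = \sum_{\tau} \gamma(\tau) \, \e^{-\I s\tau}$, where
$\gamma \colon \BR \to \BC$ has finite support. The points $\tau$ with
$\gamma(\tau) \ne 0$ are its \emph{frequencies}. The following fact is
classical.

\begin{lemma}[Exponential Sums]
  \label{lem:prony}
  Let $h > 0$. Among the exponential sums with at most $K$ frequencies, all
  lying in $(-\pi/h, \pi/h)$, the values $f(hm)$, $m = 0, \dots, 2K-1$,
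  determine $\gamma$.
\end{lemma}

\begin{proof}
  If $\gamma$ and $\gamma'$ yield the same values, then
  $\sum_\tau (\gamma - \gamma')(\tau) \, (\e^{-\I h\tau})^m = 0$ for
  $m = 0, \dots, 2K-1$. This is a Vandermonde system with at most $2K$
  pairwise distinct nodes $\e^{-\I h\tau}$, so $\gamma = \gamma'$.
  \qed
\end{proof}

The function $\gamma$ can be computed from these values by Prony's method, see
for instance \cite{PT10}.

\section{The Phase Retrieval Problem}
\label{sec:problem}

We are given the number $N$, a finite, complex measure $\nu$ whose Fourier
transform has no zeros, and a step size $h > 0$. The unknown signal is
\begin{equation}
  \label{eq:signal}
  \mu = \sum_{n=1}^N c_n \, \nu(\cdot - T_n)
  \quad\text{with}\quad
  h \, \norm{T_n - T_k} < \pi \quad\text{for all } n, k,
\end{equation}
where $\fC \coloneqq [c_1, \dots, c_N]$ are non-zero complex numbers, and
$\fT \coloneqq [T_1, \dots, T_N]$ are points in $\BR^D$. Measuring
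$\abs{\hat\mu}$ is equivalent to measuring
\begin{equation}
  \label{eq:intensity}
  E(\omega) \coloneqq
  \frac{\abs{\hat\mu(\omega)}^2}{\abs{\hat\nu(\omega)}^2}
  = \sum_{n,k=1}^N c_n \bar c_k \, \e^{-\I\ip{\omega}{T_n - T_k}}.
\end{equation}
By the \emph{samples along} a unit vector $\zeta$, we mean the values
\begin{equation*}
  \abs{\hat\mu(hm\,\zeta)}, \quad m = 0, \dots, 2N(N-1)+1.
\end{equation*}
We adopt the next two notions from \cite{BR23}.

\begin{definition}[Inevitable Ambiguities]
  The \emph{inevitable ambiguities} are the compositions of phase shifts
  $c_n \mapsto \e^{\I\alpha} c_n$, translations $T_n \mapsto T_n + x$, and the
  conjugated reflection $(c_n, T_n) \mapsto (\bar c_n, -T_n)$, each applied to
  all $n$ at once.
\end{definition}

These operations do not change $E$. For $N = 1$, they leave only $\abs{c_1}$
to be found, which equals $\sqrt{E(0)}$. The recovery is thus trivial in this
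case, and we assume $N \ge 2$ from now on.

\begin{definition}[Collision-Freeness]
  Points $x_1, \dots, x_N$ are \emph{collision-free} if no two of the $N(N-1)$
  differences $x_n - x_k$ with $n \ne k$ coincide. In particular, none of
  these differences is zero.
\end{definition}

Fix a unit vector $\zeta$, and write $t_n \coloneqq \ip{\zeta}{T_n}$ and
$\fT^\zeta \coloneqq [t_1, \dots, t_N]$. By \eqref{eq:signal} and
\eqref{eq:intensity}, the function $s \mapsto E(s\zeta)$ is an exponential sum
with at most $K \coloneqq N(N-1)+1$ frequencies, all lying in
$(-\pi/h, \pi/h)$. By Lemma~\ref{lem:prony}, the $2K$ samples along $\zeta$
determine its coefficient function $\gamma$. If $\fT^\zeta$ is collision-free,
then
\begin{equation}
  \label{eq:gamma}
  \gamma(0) = \sum_{n=1}^N \abs{c_n}^2
  \qquad\text{and}\qquad
  \gamma(t_n - t_k) = c_n \bar c_k \quad\text{for } n \ne k,
\end{equation}
so the frequencies are exactly the $K$ numbers $t_n - t_k$.

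\section{Sparse Phase Retrieval on the Line}
\label{sec:line}

We call a unit vector $\zeta$ \emph{admissible} for $\mu$ if $\fT^\zeta$ is
collision-free and the coefficients at the smallest and at the largest $t_n$
differ in modulus. After an inevitable ambiguity and a renumbering, we then
have
\begin{equation}
  \label{eq:normal}
  T_1 = 0, \qquad 0 = t_1 < \dots < t_N, \qquad 0 < c_1 < \abs{c_N}.
\end{equation}

\begin{lemma}[Phase Retrieval on the Line, {cf.\ \cite[Thm~3.1]{BP17}}]
  \label{lem:line}
  Let $\zeta$ be admissible for the signal \eqref{eq:signal}, and assume
  \eqref{eq:normal}. Then all $t_n$ and $c_n$ can be reconstructed from the
  samples along $\zeta$.
\end{lemma}

\begin{proof}
  The samples give $\gamma$, and $t_N$ is the largest frequency. By
  \eqref{eq:gamma} and \eqref{eq:normal},
  \begin{equation}
    \label{eq:compare}
    \abs{\gamma(t_n)} = \abs{c_n c_1} < \abs{c_n c_N}
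    = \abs{\gamma(t_N - t_n)},
    \qquad 1 < n < N.
  \end{equation}
  Suppose that we know a proper subset $\fS$ of $\fT^\zeta$ containing $0$ and
  $t_N$. By collision-freeness, the frequencies outside $\fS - \fS$ are
  exactly the non-zero differences that involve a point outside $\fS$. Let
  $\tau$ be the largest of them. Since the point farthest from any $t_n$ is
  $0$ or $t_N$, we have $\tau = \max\{t_n, t_N - t_n\}$ for some
  $t_n \notin \fS$. By \eqref{eq:compare}, this $t_n$ is the one of the two
  numbers $\tau$ and $t_N - \tau$ at which $\abs{\gamma}$ is smaller. Starting
  from $\fS = \{0, t_N\}$, we thus find all points one after the other.

  The numbers $c_1^2$ and $\sum_{n \ge 2} \abs{c_n}^2$ have the known sum
  $\gamma(0)$ and the known product $\sum_{n \ge 2} \abs{\gamma(t_n)}^2$, and
  the first is the smaller one by \eqref{eq:normal}. This gives $c_1$, and
  then $c_n = \gamma(t_n)/c_1$ for $n \ge 2$.
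  \qed
\end{proof}

\section{Sparse Phase Retrieval on the Real Space}
\label{sec:space}

Applied to the first axis, Lemma~\ref{lem:line} provides all coefficients and
the first coordinate of every position. The other coordinates can be read off
from the way the frequencies move when this axis is tilted.

\begin{theorem}[Phase Retrieval from $D$ Lines]
  \label{thm:main}
  Let $e_1$ be admissible for the signal $\mu$ in \eqref{eq:signal}. Denote by
  $g$ the smallest gap between two frequencies of $s \mapsto E(s e_1)$, and
  set
  \begin{equation}
    \label{eq:theta}
    \varepsilon \coloneqq \frac{hg}{2\pi},
    \qquad
    \theta_d \coloneqq \cos(\varepsilon) \, e_1 + \sin(\varepsilon) \, e_{d+1},
    \quad d = 1, \dots, D-1.
  \end{equation}
  Then the samples along $e_1$ determine the unit vectors $\theta_d$, and the
  samples along $e_1, \theta_1, \dots, \theta_{D-1}$ allow the reconstruction
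  of $\mu$ up to inevitable ambiguities.
\end{theorem}

\begin{proof}
  We may assume \eqref{eq:normal} for $\zeta = e_1$. The samples along $e_1$
  give the frequencies, hence $g$ and $\theta_d$, and by
  Lemma~\ref{lem:line} all $c_n$ and $t_n = \ip{e_1}{T_n}$.

  Let $V_1, \dots, V_K$ be the vectors in $\fT - \fT$, sorted by their first
  coordinates. These coordinates are the $K$ frequencies along $e_1$, so they
  increase in steps of at least $g$. Since
  $\norm{\theta_d - e_1} \le \varepsilon$ and
  $\norm{V_{j+1} - V_j} < 2\pi/h$, the Cauchy--Schwarz inequality yields
  \begin{equation}
    \label{eq:order}
    \ip{\theta_d}{V_{j+1} - V_j} > g - \varepsilon \, \frac{2\pi}{h} = 0,
    \qquad j = 1, \dots, K-1.
  \end{equation}
  Hence $\fT^{\theta_d}$ is collision-free, and $\ip{\theta_d}{V_j}$ is the
  $j$th smallest frequency along $\theta_d$, which is known from the samples.
  Because $0 < \varepsilon < 1$, the vectors
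  $e_1, \theta_1, \dots, \theta_{D-1}$ form a basis, so every $V_j$ is known.
  Finally, $T_n = T_n - T_1$ is the unique $V_j$ with first coordinate $t_n$.
  \qed
\end{proof}

The main theorem of \cite{BR23} is a special case.

\begin{corollary}[Phase Retrieval on the Real Space, {\cite[Thm~2]{BR23}}]
  \label{cor:BR}
  Suppose that $\hat\nu$ has no zeros, that the signal $\mu$ and the step size
  $h$ satisfy \eqref{eq:signal}, that $\fT^{e_1}, \dots, \fT^{e_D}$ are
  collision-free, and that $\abs{c_1}, \dots, \abs{c_N}$ are pairwise
  distinct. Then there are adaptively chosen unit vectors
  $\theta_1, \dots, \theta_{D-1} \in \BR^D$ for which the values
  \begin{equation*}
    \abs{\hat\mu(hm\,\zeta)}, \quad
    m = 0, \dots, 2N(N-1)+1, \quad
    \zeta \in \{e_1, \dots, e_D, \theta_1, \dots, \theta_{D-1}\},
  \end{equation*}
  allow the unique reconstruction of $\mu$ up to inevitable ambiguities.
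\end{corollary}

\begin{proof}
  The direction $e_1$ is admissible, so Theorem~\ref{thm:main} applies.
  \qed
\end{proof}

Written as a procedure, the argument reads as follows.

\begin{algorithm}[Phase Retrieval from Tilted Lines]
  \label{alg:tilt}
  \newline
  \emph{Input:} $D$, $N$, $h$, $\nu$, adaptive access to $\abs{\hat\mu}$.
  \begin{enumerate}[nosep]
  \item From the samples along $e_1$, compute $\gamma$ and its frequencies
    $\tau_1 < \dots < \tau_K$.
  \item Compute all $t_n$ and $c_n$ as in Lemma~\ref{lem:line}.
  \item From the samples along each $\theta_d$ in \eqref{eq:theta}, compute
    the frequencies $\sigma_{d,1} < \dots < \sigma_{d,K}$.
  \item For each $n$, take $j$ with $\tau_j = t_n$. The coordinates of $T_n$
    are $t_n$ and $(\sigma_{d,j} - t_n \cos\varepsilon)/\sin\varepsilon$,
    $d = 1, \dots, D-1$.
  \end{enumerate}
  \emph{Output:} $\fC$, $\fT$.
\end{algorithm}

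The rest of this section contains supplements, which are not needed for the
results above.

\begin{remark}[Competing Signals]
  \label{rem:compete}
  Admissibility has to be assumed for the true signal only,
  cf.\ \cite[Rem~3.3]{BP17}. Indeed, let $\zeta$ be admissible for $\mu$, and
  let $\mu'$ be any signal of the form \eqref{eq:signal} with at most $N$
  components and the same samples along $\zeta$. By Lemma~\ref{lem:prony},
  both signals have the same $\gamma$. The presence of $K$ frequencies
  $\tau_1 < \dots < \tau_K$ forces $\mu'$ to have $N$ components with
  collision-free projections. For increasingly ordered, collision-free $t_n$,
  the condition $\abs{c_1} \ne \abs{c_N}$ is visible in $\gamma$ too. If
  $N = 2$, then
  $\gamma(0) - 2\abs{\gamma(\tau_K)} = (\abs{c_1} - \abs{c_2})^2$. If
  $N \ge 3$, then $\tau_{K-1}$ is $t_{N-1} - t_1$ or $t_N - t_2$, and
  $\abs{\gamma(\tau_{K-1})/\gamma(\tau_K - \tau_{K-1})}
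  = \abs{c_1/c_N}^{\pm 1}$. Thus $\zeta$ is admissible for $\mu'$.
\end{remark}

\begin{remark}[Number of Lines]
  Fewer than $D$ lines through the origin never suffice. If $v \ne 0$ is
  orthogonal to all of them, then replacing $T_1$ by $T_1 + sv$ changes no
  sample and, for small $s$, preserves the assumptions. The inevitable
  ambiguities leave the finite set $\fT - \fT$ unchanged, whereas the new
  difference $T_1 + sv - T_2$ lies in this set for only finitely many $s$.
\end{remark}

If all moduli are distinct, one additional line makes the adaptivity
unnecessary. For $D = 2$, this is \cite[Thm~3]{BR23}, and the matching through
the moduli in the following proof is taken from there.

\begin{theorem}[Phase Retrieval from Generic Lines]
  Let $\mu$ be as in \eqref{eq:signal} with collision-free $\fT$ and pairwise
  distinct $\abs{c_n}$. For almost every tuple $(\psi_0, \dots, \psi_D)$ of
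  unit vectors, the samples along these $D+1$ directions determine $\mu$ up to
  inevitable ambiguities.
\end{theorem}

\begin{proof}
  A direction fails to be admissible only if it is orthogonal to $V - V'$ for
  two distinct $V, V' \in \fT - \fT$. For almost every tuple, all $\psi_d$ are
  therefore admissible, and $\psi_1, \dots, \psi_D$ form a basis. Write
  $\psi_0 = \sum_{d=1}^D \alpha_d \psi_d$. Admissibility gives
  $\ip{\psi_d}{V} \ne 0$ for all non-zero $V \in \fT - \fT$. Excluding, for
  each basis, finitely many further hyperplanes for $\psi_0$, we thus have
  \begin{equation}
    \label{eq:generic}
    \sum_{d \in J} \alpha_d \ip{\psi_d}{V} \ne 0
    \quad\text{for } \emptyset \ne J \subset \{1, \dots, D\}
    \text{ and } 0 \ne V \in \fT - \fT.
  \end{equation}

  Let $\mu'$ have the same samples. By Remark~\ref{rem:compete}, all $\psi_d$
  are admissible for $\mu'$. Normalize both signals as in \eqref{eq:normal}
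  for $\zeta = \psi_0$. Lemma~\ref{lem:line} gives $c_n' = c_n$ and
  $\ip{\psi_0}{T_n'} = \ip{\psi_0}{T_n}$. For $d \ge 1$, it shows that the
  projections onto $\psi_d$ agree up to a translation and a reflection, where
  corresponding points carry coefficients of equal modulus. Since the moduli
  are distinct and $T_1' = T_1 = 0$, there are signs $s_d$ with
  $\ip{\psi_d}{T_n'} = s_d \ip{\psi_d}{T_n}$ for all $n$. Now
  \begin{equation*}
    0 = \ip{\psi_0}{T_2 - T_2'}
    = 2 \sum_{d \colon s_d = -1} \alpha_d \ip{\psi_d}{T_2}.
  \end{equation*}
  By \eqref{eq:generic}, all signs are positive, and so $T_n' = T_n$ for
  all $n$.
  \qed
\end{proof}

\section{Example}
\label{sec:example}

Algorithm~\ref{alg:tilt} can be followed by hand for $h = 1/2$ and
\begin{equation*}
  \fT = [(0,0), (1,2), (4,2), (6,0)], \qquad \fC = [1, 2\I, 2, 3].
\end{equation*}
Here the second coordinates collide and $\abs{c_2} = \abs{c_3}$, so
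Theorem~\ref{thm:main} applies, but Corollary~\ref{cor:BR} does not. The
frequencies along $e_1$ are $-6, \dots, 6$ with
\begin{equation*}
  (\gamma(0), \dots, \gamma(6)) = (18, \, 2\I, \, 6, \, -4\I, \, 2, \, -6\I, \, 3).
\end{equation*}
For $\fS = \{0, 6\}$, the largest unexplained frequency is $5$, and
$\abs{\gamma(1)} < \abs{\gamma(5)}$ selects the point $1$. The next one is
$4$, and $\abs{\gamma(4)} < \abs{\gamma(2)}$ selects the point $4$. The
smaller root of $x^2 - 18x + 17$ is $c_1^2 = 1$, and the other coefficients
are $\gamma(1)$, $\gamma(4)$, $\gamma(6)$. Since $g = 1$, the axis is tilted
by $\varepsilon = 1/(4\pi)$. In increasing order, the positive frequencies
along $\theta_1$ are $\ell \cos\varepsilon + y_\ell \sin\varepsilon$ with
$(y_1, \dots, y_6) = (2, -2, 0, 2, -2, 0)$. The entries $y_1$, $y_4$, $y_6$
are the second coordinates of $T_2$, $T_3$, $T_4$.

\section{Conclusion}
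\label{sec:conclusion}

The recovery guarantee of Beinert and Rezaei follows from a Vandermonde
argument, the comparison \eqref{eq:compare}, and the order-preserving tilt
\eqref{eq:order}. The resulting scheme works with the minimal number of $D$
lines. Like the original theorem, our statements concern exact data. The tilt
angle is small when two frequencies on the first axis are close, and the last
step of Algorithm~\ref{alg:tilt} amplifies errors in the frequencies by the
factor $1/\sin\varepsilon$. We therefore make no claim about stability, and
well-separated lines as in \cite{BR23} may be preferable for noisy
measurements. The total number of samples remains $\mathcal O(DN^2)$.

\end{document}
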